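\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\NE}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\epsilon}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}

\title{The typical number of Nash equilibria in the minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\noindent
{\small \textbf{Abstract -} We count the pure Nash equilibria (NE) of the minority game with $N$ agents, two random binary strategies per agent and $P$ information patterns, as $N\to\infty$ with $P/N\to\alpha$. De Martino and Marsili computed the annealed growth rate $\Sigma(\alpha)$ of their number, and inferred from small systems that it also describes a typical game. We prove that it does not: for every $\alpha>0$ the typical growth rate stays strictly below $\Sigma(\alpha)$. We also prove that, for every $\alpha>0$, there are at least $e^{N/16}$ NE with probability tending to one. For general $\alpha$ we obtain explicit upper and lower bounds. As $\alpha\to0$ we determine the typical rate up to $o(\alpha)$, and find that $\Sigma(\alpha)$ exceeds it by $\frac12(1-\log2)\alpha+o(\alpha)$.}

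\section{Introduction}

In the minority game \cite{cz}, $N$ traders react to one of $P$ public signals by buying or selling, and the smaller group is rewarded. Each trader owns two randomly drawn strategies. If traders take their own market impact into account, learning leads them to a Nash equilibrium, which is a local minimum of a disordered hamiltonian \cite{mcz}. The number of these minima measures how many different ways the agents have to coordinate.

De Martino and Marsili \cite{dm} studied this number with the method of Bray and Moore \cite{bm}. A saddle point calculation of its average gave $e^{N\Sigma(\alpha)}$, where $\alpha=P/N$. From enumerations with $N\le20$ they concluded that this annealed approximation suffices. They also located the onset of replica symmetry breaking, later corrected in \cite{hd}. An exponentially large average can, however, be produced by rare games. By itself it does not show that a typical game has more than one equilibrium.

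The same difficulty is familiar from spin glasses. Annealed counts of local optima are rigorous for the SK model \cite{adlo} and for mixed $p$-spin models in a field \cite{mw}. For the anti-Hopfield model in zero field they have been compared with numerical data \cite{cdl}, and a replica calculation is available for the SK model in a field \cite{rob}. In zero field, second moment arguments with numerical input produce stable states in typical samples of the SK model and of random graphs \cite{dgz,mss}. These results do not cover the minority game. Its couplings are of Wishart type, its disorder is binary, and it has a random field as strong as the couplings. To our knowledge, the annealed formula of \cite{dm} has remained the best available description of the number of its equilibria.

In this paper we prove bounds that hold for typical games. First we compare binary and Gaussian strategies on the exponential scale. We then show that the annealed saddle point describes games whose random field is atypically weak, and deduce an upper bound strictly below $\Sigma(\alpha)$. Next we give a second moment criterion and derive from it a positive lower bound for every $\alpha$. Finally, a second use of the criterion matches the upper bound up to $o(\alpha)$ as $\alpha\to0$. We treat pure equilibria with two strategies per agent. We do not determine the exact typical rate at fixed $\alpha$.

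Several ideas are borrowed. Choosing the counted solutions so that their second moment becomes tight follows Achlioptas and Peres \cite{ap}. Boosting a second moment bound by concentration goes back to Frieze \cite{fr}, and was used for stable states in \cite{dgz,mss}. That a gapped state lies in a well was used by Sellke \cite{se} for the SK model.

\section{The model}

\subsection{Basic definitions}

The actions $a^\mu_{i,\pm}$ ($i\le N$, $\mu\le P$) are independent fair signs. For a profile $s\in\{\pm1\}^N$ let $A^\mu=\sum_ia^\mu_{i,s_i}$. Agent $i$ receives $-P^{-1}\sum_\mu a^\mu_{i,s_i}A^\mu$. A profile is a NE if no agent gains by switching, and $\NE$ is the number of NE. Put
\[
G_{\mu i}=\frac{a^\mu_{i,+}-a^\mu_{i,-}}{\sqrt{2N}},\qquad
w_\mu=\sum_i\frac{a^\mu_{i,+}+a^\mu_{i,-}}{\sqrt{2N}},
\]
and, with $G_i$ the $i$th column of $G$,
\[
v(s)=w+Gs=\sqrt{2/N}\,A,\qquad u_i(s)=s_i\,G_i\cdot v(s).
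\]
The vector $w$ produces the random field. If $s^F$ is $s$ with the agents in a set $F$ reversed, then
\begin{equation}\label{flip}
\tfrac14\big(|v(s^F)|^2-|v(s)|^2\big)=\Big|\sum_{i\in F}s_iG_i\Big|^2-\sum_{i\in F}u_i(s).
\end{equation}
A switch changes the payoff of the switching agent by $-N/(4P)$ times the change in $|v|^2$. Hence the NE are the local minima of $|v|^2$, that is, the profiles with $u_i\le|G_i|^2$ for all $i$.

Throughout, $P/N\to\alpha\in(0,\infty)$. We also write $\alpha$ for $P/N$, which affects exponents only by $o(N)$. ``With high probability'' (whp) means with probability tending to one. The symbol $o_\eps(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\eps\to0$. Standard subgaussian bounds give a constant $C=C(\alpha)$ such that
\begin{equation}\label{norm}
\|G\|\le C,\qquad |w|\le C\sqrt N
\end{equation}
with probability at least $1-e^{-N}$. We write $\varphi$ and $\Phi=1-\bar\Phi$ for the standard Gaussian density and distribution function, and set
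\[
\psi(y)=y-1-\log y .
\]

\subsection{The number of Nash equilibria}

The annealed rate of \cite{dm} can be written as
\begin{equation}\label{ann}
\Sigma(\alpha)=\max_{0<\gamma<1}\Big\{\frac{\alpha\gamma(2-\gamma)}2-\frac\alpha2\log\frac{1+\gamma}{1-\gamma}+\log\big(2\Phi(x_\gamma)\big)\Big\},
\end{equation}
where $x_\gamma=\gamma\sqrt{\alpha(1+\gamma)/(2-2\gamma)}$.

To state the upper bound, let $\Lambda(m)=\inf_x\{\frac12(x-m)^2+\log(2\Phi(x))\}$. For $r,\omega_2>0$ and real $\omega_1$ define
\begin{align*}
I&=\tfrac\alpha2\big[\psi(r^2/2)+2(\omega_1-r/2)^2+\psi(2\omega_2^2)\big],\\
\mathcal F&=\Lambda\big(\sqrt\alpha\,(1/r-r+\omega_1)\big)-I,\\
\Sigma_+(\alpha)&=\max\{\mathcal F:\ \omega_1^2+\omega_2^2=1\}.
\end{align*}
To state the lower bound, let $k=\sqrt{\alpha/2}$, let $t_*$ be the unique positive root of $\varphi(t)=tk/(t+k)$, and define
\[
\Sigma_-(\alpha)=(2\Phi(t_*)-1)\log2-\alpha\,\psi\Big(\frac k{k+t_*}\Big).
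\]

\begin{theorem}\label{t1}
For every $\alpha>0$ and $\eps>0$, whp
\[
\Sigma_-(\alpha)-\eps\le\frac1N\log\NE\le\Sigma_+(\alpha)+\eps .
\]
Moreover $\Sigma_-(\alpha)>1/16$ and $\Sigma_+(\alpha)<\Sigma(\alpha)$ for every $\alpha>0$.
\end{theorem}

\begin{theorem}\label{t2}
Let
\[
\Sigma_0(\alpha)=\log2-\frac\alpha2\log\frac{2\log(1/\alpha)}\alpha .
\]
For every $\eps>0$ and every sufficiently small fixed $\alpha$, whp $|N^{-1}\log\NE-\Sigma_0(\alpha)|\le\eps\alpha$. On the other hand, as $\alpha\to0$,
\[
\Sigma(\alpha)=\Sigma_0(\alpha)+\tfrac12(1-\log2)\,\alpha+o(\alpha).
\]
\end{theorem}

Since $1\le\NE\le2^N$, the same bounds hold for the quenched average $N^{-1}\E\log\NE$ when $N$ is large.

\section{Moment approach}

\subsection{Comparison with Gaussian strategies}

In the \emph{Gaussian game} the $a^\mu_{i,\pm}$ are standard Gaussians. Then $w$ is a standard Gaussian vector, independent of $G$, and the entries of $G$ are independent $N(0,1/N)$.

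Given two profiles $s^1,s^2$, let $\bv_\mu=(w_\mu,v_\mu(s^1),v_\mu(s^2))$ and $\bu_i=\sum_\mu G_{\mu i}\bv_\mu$. Collect these in $O=(\bv,\bu)\in\mathbb R^{3(P+N)}$. Let $B^\eps$ be the $\ell^1$ neighbourhood of radius $\eps N$ of a set $B$.

\begin{lemma}\label{comp}
Let $\Prob,\Prob'$ be the laws of the binary and the Gaussian game, in either order. For fixed $L,M,\eps>0$, uniformly in $s^1,s^2$ and in Borel sets $B$,
\[
\Prob(O\in B,\ \|\bv\|_\infty\le L)\le e^{o(N)}\,\Prob'(O\in B^\eps,\ \|\bv\|_\infty\le L+1)+e^{-MN}.
\]
\end{lemma}

\begin{proof}
Add to each $\bv_\mu$ and each $\bu_i$ independent noise with density proportional to $e^{-U}$, where $U(x)=\sqrt{1+|x|^2/\sigma^2}$. For small $\sigma$, the total noise has $\ell^1$ norm less than $\eps N/2$ except with probability $e^{-(M+1)N}$. Let $0\le\chi\le1$ be continuous, equal to $1$ on $[-L,L]^3$ and to $0$ outside $[-L-1,L+1]^3$. Weight the law of the noisy $O$ by $\prod_\mu\chi(\bv_\mu)$. Its density is then a constant times
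\[
\E\prod_\mu\chi(\bv_\mu)e^{-U(x_\mu-\bv_\mu)}\prod_ie^{-U(x_i'-\bu_i)} .
\]
It suffices to show that these densities agree in the two games up to a uniform factor $e^{o(N)}$.

Following Lindeberg, replace one row $\mu$ at a time. Condition on the other rows. Apart from a factor that depends only on them, the expectation is
\[
\E\,\chi(\bv_\mu)\exp\Big\{U(x_\mu)-U(x_\mu-\bv_\mu)+\sum_i\big[U(y_i)-U(y_i-G_{\mu i}\bv_\mu)\big]\Big\}
\]
for some fixed $y_i$. The first three derivatives of $U$ are bounded, so on the support of $\chi$ the sum equals
\[
\bv_\mu\cdot\sum_iG_{\mu i}\nabla U(y_i)-\frac12\sum_iG_{\mu i}^2\,\bv_\mu^T\nabla^2U(y_i)\bv_\mu+O\Big(\sum_i|G_{\mu i}|^3\Big).
\]
Take any sequence of data with $N\to\infty$. Along a subsequence, the covariance of $(\bv_\mu,\sum_iG_{\mu i}\nabla U(y_i))$ and the matrix $N^{-1}\sum_i\nabla^2U(y_i)$ converge, and $U(x_\mu)-U(x_\mu-\cdot)$ converges locally uniformly. By the central limit theorem and the law of large numbers, the integrand has the same limit law in both games, and this law has positive mean. The integrand is at most $\exp\{C(1+|\sum_iG_{\mu i}\nabla U(y_i)|+\sum_iG_{\mu i}^2)\}$, which is bounded in $L^2$. So each replacement changes the density by a factor $1+o(1)$, uniformly.
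\end{proof}

\subsection{Failure of the annealed approximation}

We prove the two statements about $\Sigma_+$ in Theorem \ref{t1}.

\emph{Removal of large coordinates.} Fix $\eps>0$. Whp \eqref{norm} holds, $||w|^2-P|\le\eps N$, $\max_i|G_i|^2\le\alpha+\eps$, and $\sum_\mu w_\mu^4\le4P$. For small $\eps_1\le\eps$, the last bound gives $|w_K|^2\le\eps N$ for every set $K$ of $\lfloor\eps_1N\rfloor$ rows. By \eqref{norm} there is a constant $L$ such that every profile has such a set $K$ outside which $|v_\mu|,|w_\mu|\le L$. There are $e^{o_\eps(1)N}$ choices of $K$.

Fix $s$ and $K$, and condition on the rows in $K$, with $|w_K|^2\le\eps N$. Let primes refer to the game formed by the other rows. Then $u=u'+f$, where $f$ is fixed and
\[
\sum_if_i=v_K\cdot(v_K-w_K)\ge-|w_K|^2/4\ge-\eps N .
\]
We must bound the probability that
\[
\sum_i(u_i'+f_i-\alpha)_+\le\eps N,\quad \big||w'|^2-P\big|\le2\eps N,\quad \|v'\|_\infty,\|w'\|_\infty\le L .
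\]
By Lemma \ref{comp}, with a radius small compared with $\eps/L$, we may pass to the Gaussian game if the first two tolerances are increased by $\eps N$. We then drop the third condition.

\emph{The Gaussian estimate.} Let $P'=P-|K|$, $\alpha'=P'/N$ and $|v'|=r\sqrt{P'}$. Let $\omega_1\sqrt{P'}$ be the component of $w'$ along $v'$, and $\omega_2\sqrt{P'}$ the length of the rest of $w'$. The vectors $v'$ and $w'-v'/2$ are independent, with coordinate variances $2$ and $1/2$. Hence $(r,\omega_1,\omega_2)$ obeys a large deviation principle at speed $N$ with good rate function $(\alpha'/\alpha)I$. Given $v'$ and $w'$,
\[
u_i'=\alpha'(r^2-r\omega_1)+\sqrt{\alpha'}\,r\,(\Gamma_i-\bar\Gamma),
\]
where the $\Gamma_i$ are independent standard Gaussians and $\bar\Gamma$ is their average.

By Pr\'ekopa's theorem, the conditional probability of the first condition is log-concave in $f$. It is also symmetric under permutations. It therefore does not decrease when $f$ is replaced by its average, which is at least $-\eps$. The condition then forces $u'_i\le\alpha+\sqrt{3\eps}$ for all but $\sqrt{3\eps}N$ agents. For these agents
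\[
\Gamma_i-\bar\Gamma\le m+o_\eps(1),\qquad m=\sqrt\alpha\,(1/r-r+\omega_1).
\]
Fix $x$, and intersect this event with the independent event $|\bar\Gamma-(x-m)|\le\eps$. This bounds its probability by
\[
\exp N\big\{\tfrac12(x-m)^2+\log\Phi(x)+o_\eps(1)\big\},
\]
locally uniformly in $(r,\omega_1)$. Parameters outside a large compact set are negligible. Cover that set by finitely many neighbourhoods, with a nearly optimal $x$ on each. Since $\omega_1^2+\omega_2^2=1+o_\eps(1)$, summing over $s$ and $K$ and applying Markov's inequality gives $N^{-1}\log\NE\le\Sigma_++o_\eps(1)$ whp.

\emph{Strict inequality.} The map $x\mapsto x+\varphi(x)/\Phi(x)$ increases from $0$ to $\infty$. So $\Lambda=-\infty$ on $m\le0$. For $m>0$ it is smooth, and the minimizing $x$ satisfies $\Lambda'(m)=m-x=\varphi(x)/\Phi(x)$. Since $\Lambda\le\log2$ is upper semicontinuous, $\mathcal F$ attains its maximum with or without the constraint.

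At an unconstrained maximizer write $\Lambda'=\sqrt\alpha\,\gamma r$, so that $\gamma>0$. The three stationarity equations give
\[
\omega_2^2=\frac12,\qquad\omega_1=\frac{(1+\gamma)r}2,\qquad r^2=2\,\frac{1-\gamma}{1+\gamma}.
\]
Substitution shows that $x=x_\gamma$, that $x\varphi(x)/\Phi(x)=\alpha\gamma^2$, and that $\mathcal F$ equals the bracket in \eqref{ann}. The second identity is the stationarity condition of that bracket, and each of its solutions gives a point of this form. Thus $\max\mathcal F=\Sigma$. But every unconstrained maximizer has
\[
\omega_1^2+\omega_2^2=1-\gamma^2/2<1 .
\]
Hence $\Sigma_+<\Sigma$. The annealed saddle point describes games in which $|w|^2$ is smaller than its typical value by the factor $1-\gamma^2/2$.

\subsection{From stable profiles to equilibria}

Call $s$ \emph{$(\Delta,\eps)$-stable} if $u_i(s)\le\alpha-\Delta$ for all but $\eps N$ agents.

\begin{lemma}\label{round}
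For $0<\Delta<\alpha$ and $d>0$ there is $\eps_0>0$ such that whp the number of $(\Delta,\eps_0)$-stable profiles is at most $e^{dN}\NE$.
\end{lemma}

\begin{proof}
Let $x\in\{0,\pm1\}^N$ have $n=\lfloor\delta N\rfloor$ nonzero entries. The variables $(Gx)_\mu^2$ are independent and nonnegative, with mean $n/N$ and second moment at most $3(n/N)^2$. Hence
\[
\Prob\big(|Gx|^2<(\alpha-\Delta/2)n\big)\le e^{-\Delta^2N/(24\alpha)} .
\]
For small $\delta$, a union bound shows that whp this happens for no such $x$. Also $|u(s)|\le C'\sqrt N$ for all $s$, by \eqref{norm}. So if $s$ is stable and $|F|=n$, the right side of \eqref{flip} is at least $\Delta n/2-C'\sqrt{\eps_0}N$. This is positive for small $\eps_0$.

The minimum of $|v|^2$ on the Hamming ball of radius $n$ about $s$ is therefore attained in the interior, at a NE. For small $\delta$, each NE lies in at most $e^{dN}$ such balls.
\end{proof}

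\subsection{A second moment criterion}

We count profiles in which the agents appear to answer Gaussian cavity fields according to a randomized rule. The probabilities of the two answers add up to one, so the count favours no particular value of the field. This is what makes a tight second moment possible.

A \emph{rule} is a function $W:\mathbb R^2\to[0,1]$ with $W(-g,-z)=1-W(g,z)$, such that $W$ and $1_{W>0}$ are continuous almost everywhere. Let $\nu$ be the probability measure with density $2W$ with respect to the standard Gaussian measure. Put
\[
\tau=1-\E_\nu g/\sqrt\alpha,\qquad\rho=1-\E_\nu z/\sqrt\alpha,\qquad H=-\E_\nu\log W .
\]
Pairs of profiles will be described by positive numbers $\delta_\pm,y_\pm$ with
\begin{equation}\label{pair}
\delta_++\delta_-=\delta_+y_+^2+\delta_-y_-^2=1 .
\end{equation}
Let $m_\pm=\sqrt\alpha(1-y_\pm)$. Let $\xi_+,\xi_-,z$ be independent centred Gaussians with variances $\delta_+y_+^2$, $\delta_-y_-^2$ and $1$. Set
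\[
p_\pm=2\,\E\big[W(m_\pm+\xi_\pm+\xi_\mp,z)\,W(m_\pm+\xi_\pm-\xi_\mp,\pm z)\big].
\]
Define $\tilde p_\pm$ in the same way, with the second $W$ replaced by $1_{W>0}$. If both means $m_\pm$ are replaced by $0$, the symmetry of $W$ gives $p_++p_-=1$. Finally let
\[
R(y)=\alpha[\psi(\tau y)-\psi(\tau)],\qquad \ell(\delta,p)=\inf_{0<\theta\le1}\{\theta p-\delta\log\theta\}.
\]
The function $\ell$ is continuous, $\ell(0,p)=0$, and $\delta+\delta\log(p/\delta)\le\ell(\delta,p)\le p$.

\begin{proposition}\label{crit}
Suppose that $\tau>0$ and that
\begin{enumerate}
\item[(a)] for some $\Delta\in(0,\alpha/4)$, $\nu$-almost surely $\alpha\tau-\sqrt\alpha(\tau g+\rho z)\le\alpha-4\Delta$;
\item[(b)] for every solution of \eqref{pair}, at least one of the following holds:
\[
\sum_\pm[\ell(\delta_\pm,p_\pm)-R(y_\pm)]\le1,\qquad\sum_\pm[\ell(\delta_\pm,\tilde p_\pm)-R(y_\pm)]\le1+H .
\]
\end{enumerate}
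Let $\Sigma_W=H-\alpha\psi(\tau)$. Then for every $d>0$, whp $N^{-1}\log\NE\ge\Sigma_W-d$.
\end{proposition}

\begin{proof}
Write $w=\sqrt P\,\omega e$ and $v(s)=\sqrt P(\rho_se+\tau_se')$, with $e,e'$ orthonormal and $\omega,\tau_s\ge0$. Put
\[
z_i=-\sqrt Ns_iG_i\cdot e,\qquad g_i=\sqrt\alpha-\sqrt Ns_iG_i\cdot e' .
\]
Then
\begin{equation}\label{ui}
u_i=\alpha\tau_s-\sqrt\alpha(\tau_sg_i+\rho_sz_i).
\end{equation}
Call $s$ \emph{good} if
\begin{itemize}
\item $\|w\|_\infty,\|v(s)\|_\infty\le L$;
\item $(\omega,\rho_s,\tau_s)$ is within $\eps$ of $(1,\rho,\tau)$;
\item the empirical law of $(g_i,z_i)$ is within $\eps$ of $\nu$ in bounded Lipschitz distance.
\end{itemize}
Let $Y$ count the good profiles. The pair $(g_i,z_i)$ is an affine function of $s_i\bu_i$, with coefficients that are continuous in the normalized inner products of $w$ and $v(s)$. Lemma \ref{comp} therefore lets us estimate both moments of $Y$ in the Gaussian game, changing $\eps$ by a factor $2$ and $L$ by $1$.

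\emph{First moment.} We have $\omega\to1$ in probability. Independently, $P\tau_s^2$ is $\chi^2_{P-1}$, so $\tau_s$ has rate function $\frac\alpha2\psi(\tau_s^2)$. Given $w,\tau_s,e'$,
\[
g_i=\sqrt\alpha(1-\tau_s)+\Gamma_i-\bar\Gamma,\qquad\rho_s=\omega-\bar z/\sqrt\alpha,
\]
where all the $\Gamma_i,z_i$ are independent standard Gaussians. The relative entropy of $\nu$ with respect to the Gaussian measure is $\log2-H$. By a change of measure, the empirical law and the averages of $(\Gamma_i,z_i)$ are close to those of $\nu$ with probability at least $e^{N(H-\log2)-o(N)}$.

This event implies two independent events. One is the required condition on $(\Gamma_i-\bar\Gamma,z_i)_i$. The other is that $\bar\Gamma$ is close to $\sqrt\alpha(1-\tau)$, which has rate $\frac\alpha2(1-\tau)^2$. We divide by the probability of the latter and use
\begin{equation}\label{id}
\tfrac12\psi(\tau^2)-\tfrac12(1-\tau)^2=\psi(\tau).
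\end{equation}

The frame $(e,e')$ is uniform and independent of $\omega,\rho_s,\tau_s,g,z$. Generate it by Gram--Schmidt from two Gaussian vectors, and require their coordinates to be at most $cL$ in absolute value. This shows that the bound by $L$ costs at most a factor $\exp(-Ce^{-cL^2}N)$. Hence, for large $L$,
\begin{equation}\label{first}
\E Y\ge\exp N\{\Sigma_W-Ce^{-cL^2}-o(1)\}.
\end{equation}

\emph{Second moment.} Here we ignore the bound by $L$. Let $s^1,s^2$ agree on $F_+$ and differ on $F_-$, with $|F_\pm|=\delta_\pm N$. Let $V_\pm$ be the projection of $\sum_{F_\pm}s_i^1G_i$ orthogonal to $w$, and write $|V_\pm|^2=P\delta_\pm\tau_\pm^2$ and $y_\pm=\tau_\pm/\tau$. For an empty class set $\tau_\pm=1$.

The $\tau_\pm$ are independent, with rate functions $\frac\alpha2\psi(\tau_\pm^2)$. We may therefore confine them to a compact subset of $(0,\infty)$. By compactness it suffices to bound the contribution from near each value of $(\delta_\pm,y_\pm)$. The vectors $e'$ of the two profiles point along $V_+\pm V_-$. So if both profiles are good, then $V_+\cdot V_-=O(\eps N)$ and \eqref{pair} holds up to $O(\eps)$.

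Condition on $w,V_+,V_-$. For $i\in F_\pm$, the projection of $\sqrt Ns_i^1G_i$ on the span of $V_+,V_-$ is
\[
\frac{V_\pm}{\delta_\pm\sqrt N}+\Gamma_i-\bar\Gamma_\pm .
\]
Here the $\Gamma_i$ are independent standard Gaussian vectors in that span, and $\bar\Gamma_\pm$ is their average on $F_\pm$. Intersect with the independent events
\[
\Big|\bar\Gamma_\pm-\Big(1-\frac1{\tau_\pm}\Big)\frac{V_\pm}{\delta_\pm\sqrt N}\Big|\le\eps ,
\]
which have probability at least $c_\eps e^{-P(1-\tau_\pm)^2/2}$. On them, the projections are within $\eps$ of the independent vectors $V_\pm/(\tau_\pm\delta_\pm\sqrt N)+\Gamma_i$. After division by these two probabilities we may thus treat the agents as independent, with tolerance $O(\eps)$. By \eqref{id}, the net rate of $\tau_\pm$ is then $\alpha\psi(\tau y_\pm)$.

For an agent in $F_\pm$, the two pairs $(g_i,z_i)$ now have, as $\eps\to0$, the joint law of the two arguments in the definition of $p_\pm$. This holds if $\delta_\pm$ stays away from $0$. A class with $\delta_\pm\to0$ contributes only $e^{o_\eps(1)N}$ to the products below, in agreement with $\ell(0,p)=0$.

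For fixed $\eps'>0$, closeness of the empirical law to $\nu$ implies
\[
\prod_i(W+\eps')(g_i,z_i)\ge e^{-(H+o_\eps(1))N},\qquad\prod_i(1_{W>0}+\eps')(g_i,z_i)\ge e^{-o_\eps(1)N}.
\]
Apply Markov's inequality, using the first product for both profiles, and let $\eps'\to0$ last. There are at most $2^N\prod_\pm\delta_\pm^{-\delta_\pm N}$ pairs. Their contribution to $\E Y^2$ has exponential rate at most
\[
2H-1+\sum_\pm[\ell(\delta_\pm,p_\pm)-\alpha\psi(\tau y_\pm)]=2\Sigma_W-1+\sum_\pm[\ell(\delta_\pm,p_\pm)-R(y_\pm)].
\]
Using the second product for $s^2$ replaces $p_\pm$ by $\tilde p_\pm$ and subtracts $H$. Condition (b) extends by continuity to $\delta_\pm=0$. We conclude that
\begin{equation}\label{second}
\E Y^2\le\exp N\{2\Sigma_W+o_\eps(1)\}.
\end{equation}

\emph{High probability.} Return to the binary game. Take $\eps_0$ from Lemma \ref{round} with $d/2$ in place of $d$. Then take $L$ large, and then $\eps$ small. By (a) and \eqref{ui}, good profiles are $(3\Delta,\eps_0/3)$-stable. Let $\beta=C'e^{-cL^2}$ with $C'$ large. Let $\mathcal E$ be the set of games that satisfy \eqref{norm} and $Y\ge e^{(\Sigma_W-\beta)N}$. By \eqref{first}, \eqref{second} and the Paley--Zygmund inequality, $\Prob(\mathcal E)\ge e^{-\beta N}$.

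Apply McDiarmid's inequality to the number of rows that must be changed to reach $\mathcal E$. It shows that whp our game agrees with a member of $\mathcal E$ outside a set $K$ of at most $2\sqrt{\alpha\beta}N$ rows. Deleting $K$ from that member changes the vector $u$ of a good profile by at most $CL\sqrt{|K|}$ in Euclidean norm, and $L^2\sqrt\beta\to0$ as $L\to\infty$. Let $\mathcal S_K$ be the set of $(2\Delta,2\eps_0/3)$-stable profiles of our game with the rows in $K$ deleted. Then $|\mathcal S_K|\ge e^{(\Sigma_W-\beta)N}$ for this $K$.

It remains to restore the rows. Put $\eps_1=\Delta^2\eps_0/(3C^2)$, with $C$ from \eqref{norm}. For each fixed $K$, the set $\mathcal S_K$ is independent of the rows in $K$. Since $\E e^{v_\mu^2/8}\le2$,
\[
\Prob\big(|v_K(s)|^2>\eps_1N\big)\le2^{|K|}e^{-\eps_1N/8}.
\]
The constant $\eps_1$ does not depend on $L$. For large $L$, Markov's inequality and a union bound therefore show that whp, for every $K$ of the allowed size, at least half of $\mathcal S_K$ has $|v_K|^2\le\eps_1N$. By \eqref{norm} these profiles are $(\Delta,\eps_0)$-stable in the full game. Lemma \ref{round} completes the proof.
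\end{proof}

\subsection{The lower bound for all $\alpha$}

We let an agent toss a coin when its field is weak and follow the field otherwise. Take $t<t_*$ close to $t_*$, and set
\begin{equation}\label{step}
W(g,z)=\chi\Big(\frac{g+z}{\sqrt2}\Big),\qquad\chi(x)=\tfrac12\big(1_{x>-t}+1_{x>t}\big).
\end{equation}
Then $\tau=\rho=1-\varphi(t)/k>0$ and $H=(2\Phi(t)-1)\log2$. Condition (a) reads $\tau(1+t/k)<1$, which is equivalent to $t<t_*$. Condition (b) is proved in the appendix. As $t\uparrow t_*$ we have $\Sigma_W\to\Sigma_-$, which gives the lower bound in Theorem \ref{t1}.

At $t=t_*$ we have $\tau=\varphi(t)/t<1$, so $t_*>0.372$. Also
\[
\alpha\psi(\tau)\le\frac{\alpha(1-\tau)^2}{2\tau}=t\varphi(t).
\]
The function
\[
h_0(t)=(2\Phi(t)-1)\log2-t\varphi(t)
\]
has derivative $\varphi(t)(2\log2-1+t^2)>0$. Hence $\Sigma_-\ge h_0(0.372)>0.06259>1/16$. This completes the proof of Theorem \ref{t1}.

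\subsection{The limit of small $\alpha$}

We prove Theorem \ref{t2}. In this subsection all asymptotics refer to $\alpha\to0$. Put $\lambda=\log(1/\alpha)$ and $r_0^2=\alpha/(2\lambda)$, so that $\Sigma_0=\log2+\frac\alpha2\log r_0^2$.

\emph{Expansion of $\Sigma_+$ and $\Sigma$.} At $r=\sqrt\alpha/(\sqrt{2\lambda}+1)$ and $\omega_1=0$ we have $\Lambda=\log2-o(\alpha)$. Taking $\omega_2^2=1$ and $\omega_2^2=1/2$ gives
\[
\Sigma_+\ge\Sigma_0-o(\alpha),\qquad\Sigma\ge\Sigma_0+\tfrac12(1-\log2)\alpha-o(\alpha).
\]
At a maximizer of either problem, both $I$ and $\log2-\Lambda$ are therefore $O(\alpha\lambda)$. The first fact gives $r,\omega_1=O(\sqrt\lambda)$. Since $\Lambda(m)\le\log(2\Phi(m))$, the second gives $m\ge(1-o(1))\sqrt{2\lambda}$. Hence $r\le(1+o(1))r_0$, and
\[
\tfrac2\alpha I\ge-\log r_0^2+\log2-1+2\omega_1^2+\psi(2\omega_2^2)-o(1).
\]
The quantity $2\omega_1^2+\psi(2\omega_2^2)$ is nonnegative. On the unit circle it equals $1-\log(2\omega_2^2)\ge1-\log2$. So both lower bounds are sharp up to $o(\alpha)$.

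\emph{A matching rule.} Let $t=\sqrt{2\lambda}+3$. Fix a smooth nondecreasing function $\Theta$ that vanishes on $(-\infty,-1]$ and equals $1$ exactly on $[0,\infty)$. Let $\hat z$ be $z$ clipped to $[-t,t]$. Take $W=(1+f)/2$, where
\[
f(g,z)=\Theta(|g|-t)\,\mathrm{sign}\,g+\big(1-\Theta(|g|-t)\big)(c_1g+c_2\hat z).
\]
Choose $c_1,c_2$ so that $\tau=\sqrt\alpha/(t+1)$ and $\rho=0$. These are linear equations, and they give $c_1,c_2\sim\sqrt\alpha$. Thus $W$ is a rule for small $\alpha$, and it is nondecreasing in $g$. Condition (a) holds because $W=0$ for $g\le-t$ and $\alpha\tau+\sqrt\alpha\,\tau t<\alpha$. With Gaussian expectations,
\[
H\ge\log2-\tfrac12\E f^2-\E f^4\ge\log2-\alpha-o(\alpha).
\]
Hence $\Sigma_W\ge\log2+\alpha\log\tau-o(\alpha)=\Sigma_0-o(\alpha)$.

To check (b), fix the variances of $\xi_\pm$ and regard either $p_\pm$ as a function $p(m)$ of its mean. It suffices to prove $p(m)-p(0)\le R(y)$ for $m=\sqrt\alpha(1-y)$. Since $f$ is odd, Gaussian integration by parts gives $p'(0)=\sqrt\alpha(1-\tau)$. The first two $g$-derivatives of $f$ are bounded. Outside the strip $t-1\le|g|\le t$ we have $|\partial_gf|\le c_1$ and $\partial_g^2f=0$. For $|m|\le1$ the strip has probability at most $\alpha$, so $|p''(m)|\le C\alpha$. On the other hand
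\[
\frac{dR}{dm}=\sqrt\alpha(1-\tau)+\frac my,\qquad\frac1y\ge\frac{\sqrt\alpha}2\quad\text{for }-1\le m<\sqrt\alpha .
\]
This proves the inequality for $m\ge-1$. For $m<-1$, monotonicity gives $p(m)-p(0)\le-\sqrt\alpha/2$, whereas $R\ge-\alpha\psi(\tau)=-O(\alpha\lambda)$. Proposition \ref{crit} and the upper bound of Theorem \ref{t1} now give Theorem \ref{t2}.

\section{Conclusion}

We have shown that a typical two-strategy minority game has exponentially many pure Nash equilibria for every $\alpha>0$, with a rate bounded below uniformly in $\alpha$. This establishes the multiplicity of equilibria predicted in \cite{dm}. The annealed rate proposed there is, however, too large for every $\alpha$, because its saddle point corresponds to games with an atypically weak random field. For small $\alpha$ we have found the size of this error to leading order. The convergence of $N^{-1}\log\NE$ at fixed $\alpha$, and the value of the limit, are not settled here.

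\appendix
\section{Calculation of the pair bound}

We verify condition (b) for the rule \eqref{step}. Write $\varphi_t=\varphi(t)$ and define $T$ by $1/T=1/\varphi_t-1/k$. For $t<t_*$ close to $t_*$ we have $t>0.372$ and $\varphi_t<t<T$. Also $T\to t_*$ as $t\uparrow t_*$.

For $0<b<1$ put $c=\sqrt{1-b^2}$ and $\kappa=c/b$. Let $X=b\xi+c\xi'$ and $X'=b\xi-c\xi'$, with $\xi,\xi'$ independent standard Gaussians. Define
\[
p(x)=2\,\E[\chi(x+X)\chi(x+X')],\qquad\cR(x)=2\varphi_tx+\alpha\psi(1-x/k).
\]
Then $p_\pm=p(x_\pm)$ and $R(y_\pm)=\cR(x_\pm)$, where $x_\pm=k(1-y_\pm)$ and the two classes have
\[
b_-^2=\delta_-y_-^2/2,\qquad b_+^2=1-b_-^2\ge1/2 .
\]
The two values of $p(0)$ add up to one. So the first alternative in (b) follows if both classes satisfy
\begin{equation}\label{goal}
\ell(\delta,p(x))\le p(0)+\cR(x).
\end{equation}
We shall use
\[
\cR'(x)=2\varphi_t+\frac{2x}{1-x/k}=2\varphi_t\,\frac{1+x/T}{1-x/k}.
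\]

\subsection{Estimates of the derivative}

The function $p$ is half the sum of four Gaussian quadrant probabilities. Differentiation gives
\[
p'(x)=\sum_{j=\pm1}\varphi(x+jt)\big[\Phi(\kappa(x+jt))+\Phi(\kappa x-jt/\kappa)\big].
\]
In particular $p'(0)=2\varphi_t$ and
\begin{equation}\label{refl}
p'(x)+p'(-x)=2[\varphi(t+x)+\varphi(t-x)].
\end{equation}
Let $x\ge0$ and $D(x)=p'(-x)/\varphi_t$. We have $\varphi(t-x)\ge\varphi(t+x)$, and $\bar\Phi(a+a')+\bar\Phi(a-a')\ge2\bar\Phi(a)$ for $a\ge0$. Hence
\begin{equation}\label{D}
D(x)\ge e^{tx-x^2/2}\Phi_1+e^{-tx-x^2/2}\Phi_2,
\end{equation}
where $\Phi_1=\Phi(\kappa(t-x))$ and $\Phi_2=\bar\Phi(\kappa(t+x))+2\bar\Phi(\kappa x)$. Define $x_1\le t/2$ by $1/x_1=1/t+1/\varphi_t$. We claim that
\begin{align}
D(x)&\ge\min(1.04,e^{tx/2})\,\min\big(1,t/(2x)\big)&&(0<x\le t),\label{D1}\\
2-D(x)&\le0.999\,\max(1,\kappa/5.3)\,x/x_1&&(0\le x\le x_1).\label{D2}
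\end{align}

For \eqref{D1}, put $\sigma=2\Phi(\kappa x)-1$ and $E=e^{tx/2}$. Concavity of $\Phi$ on $[0,\infty)$ and \eqref{D} give
\[
D\ge\tfrac12E\big[1+\sigma\min(1,t/x-1)\big]+E^{-3}(1-\sigma).
\]
The right side is affine in $\sigma$. At $\sigma=1$ it equals $E\min(1,t/(2x))$. At $\sigma=0$ it is at least $4\cdot6^{-3/4}>1.04$. This proves \eqref{D1}.

For \eqref{D2}, put $z=\kappa t$. Then
\[
2-\Phi_1-\Phi_2=\int_0^{\kappa x}2\varphi(a)\big[1+e^{-z^2/2}\cosh(za)\big]\,da .
\]
The integrand decreases on $[0,z/2]$, because there $ze^{-z^2/2}\sinh(za)\le a$ by convexity. Also $\Phi_2-\Phi_1$ decreases for $x\le t/2$, from the value $2\bar\Phi(z)$. Using $e^a\ge1+a$ in \eqref{D}, we get
\[
2-D(x)\le(J+x_1)\,x,\qquad J=2\kappa[\varphi(0)+\varphi(\kappa t)]+2t\bar\Phi(\kappa t).
\]
Since $J/\kappa$ decreases in $\kappa$, it suffices to prove $J+x_1\le0.999/x_1$ for $\kappa\le5.3$. The convex function $1/t+1/\varphi(t)$ has minimum larger than $4.62$, so $x_1<0.217$.

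For $t\le1.25$,
\[
\partial_\kappa J=2[\varphi(0)-\varphi(z)(z^2+t^2-1)]\ge2\varphi(0)\big[1-2e^{(t^2-3)/2}\big]>0 .
\]
So we may take $\kappa=5.3$, and then $J$ decreases in $t$. The following values suffice.
\[
\begin{array}{c|ccc}
t&[0.372,0.42]&[0.42,0.5]&[0.5,1.25]\\\hline
J\le&4.86&4.60&4.36\\
1/x_1\ge&5.11&4.84&4.62
\end{array}
\]
For $t\ge1.25$, the first term of $J$ increases in $\kappa$, so $J+x_1\le4.45+t$. The function $0.999/x_1-t$ is increasing there and exceeds $5$. This proves \eqref{D2}.

Together with $D\ge0$, these two bounds show that for all $x\ge0$
\[
2\varphi_t-p'(-x)\le\min\big\{\varphi_t(1+x/t),\ (1+\varphi_t/t)\max(1,\kappa/5.3)\,x\big\}.
\]
Moreover
\begin{equation}\label{odd}
\varphi(t+x)+\varphi(t-x)\le2\varphi_t+\tfrac x4\,1_{t>1}.
\end{equation}
This follows from $\cosh(tx)\le e^{x^2/2}$ when $t\le1$, and from $|\varphi'|\le1/4$ otherwise. Since $\varphi_t/t<1/4$ for $t>1$, \eqref{refl} now gives, for $x\ge0$,
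\begin{align}
p'(x)&\le3\varphi_t+x,\label{B1}\\
p'(x)&\le2\varphi_t+Mx,\qquad M=(1+\varphi_t/t)\max(1,\kappa/5.3)+\tfrac12 1_{t>1}.\label{B2}
\end{align}

\subsection{The three regimes}

\emph{1. $\kappa\le5.3$.} This always covers the class $+$. We show $p(x)\le p(0)+\cR(x)$, which implies \eqref{goal}. For positive arguments this follows from \eqref{B2}, since $M\le2$. For negative arguments it suffices to show that
\[
D(x)\ge n(x):=2\,\frac{1-x/T}{1+x/k}\qquad(x\ge0).
\]
First let $t=T=t_*$. Then $n$ is convex and decreasing, with $n(0)=2$ and $n(x_1)=1$. So $2-n(x)\ge x/x_1$ on $[0,x_1]$. On $[x_1,t]$,
\[
n(x)\le\min(1,2-2x/t)\le\min\big(1,t/(2x)\big).
\]
Both \eqref{D2} and \eqref{D1} are better by a constant factor. Hence $D\ge n$ on $[0,t]$ also for $t$ close to $t_*$. On the short interval $[t,T]$, \eqref{D} gives $D\ge1/4\ge n$. Beyond $T$ we have $n<0$.

\medskip
\emph{2. The class $-$ has $\kappa>5.3$ and $x>0$.} Here $y<1$ and $\delta y^2=2b^2$. Let $S=\Phi(t)-1/2$. Then $p(0)\ge\frac12\Prob(X,X'>-t)\ge S$.

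If $\delta\le0.82S$, take $\theta=2/3$ in the definition of $\ell$. We have $\delta\log\frac32\le p(0)/3$, and $\frac23p'\le\cR'$ on $[0,x]$ by \eqref{B1}. This gives \eqref{goal}.

If $\delta>0.82S$, then $\kappa/5.3\le0.295/(y\sqrt S)$. Write $\cR(x)=2\varphi_tx+q(y)x^2$, where
\[
q(y)=\frac{2\psi(y)}{(1-y)^2}=\int_0^1\frac{2a\,da}{1-a+ay}.
\]
By \eqref{B1} and \eqref{B2}, either of the following implies \eqref{goal} with $\theta=1$:
\[
\text{(i)}\ \ \varphi_t/k\le(1-y)\big(q(y)-\tfrac12\big),\qquad\text{(ii)}\ \ My/2\le y\,q(y).
\]
The right side of (i) decreases in $y$. It exceeds $1$ at $y=0.3$ and $0.35$ at $y=0.6$. The right side of (ii) increases in $y$. It exceeds $0.61$ at $y=0.3$ and $0.83$ at $y=0.6$.
\begin{itemize}
\item If $t\le0.5$, then $\varphi_t/k=1-\varphi_t/T\le0.3$ and $My/2\le0.295/\sqrt S<0.78$. Use (i) for $y\le0.6$ and (ii) otherwise.
\item If $t>0.5$, then $\varphi_t/k<1$ and $My/2<0.58$. For the latter bound, use $\varphi_t/t\le0.705$, $S\ge0.191$ when $t\le1$, and $\varphi_t/t\le0.25$, $S\ge0.341$ when $t>1$. Use (i) for $y\le0.3$ and (ii) otherwise.
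\end{itemize}

\emph{3. The class $-$ has $\kappa>5.3$ and $x_-=-x\le0$.} Here we prove the second alternative in (b). Let $b,c$ refer to the class $-$. Then $b<0.1855$, $c>0.98265$ and $\delta_-\le2b^2$. By \eqref{pair}, $x_+\ge0$.

In the class $+$, the variables $X,X'$ have correlation $1-2b^2$. Differentiating the bivariate Gaussian distribution function in the correlation gives
\[
\Prob(X'\le a<X)=\frac1\pi\int_0^{\arcsin b}e^{-a^2/(2\cos^2\vartheta)}\,d\vartheta\ge\frac b\pi e^{-a^2/(2c^2)}.
\]
Therefore
\begin{align*}
\tilde p_+&\le\Phi(x_++t)+\Phi(x_+-t)-\Prob(X'\le-t-x_+<X)\\
&\le1+2\varphi_tx_++\tfrac18x_+^2-\tfrac b\pi\big(e^{-0.52t^2}-0.62\,x_+\big),
\end{align*}
where we used \eqref{odd}. Since $\cR(x_+)\ge2\varphi_tx_++x_+^2$, maximizing over $x_+$ gives
\begin{equation}\label{plus}
\tilde p_+-\cR(x_+)\le1-\tfrac b\pi e^{-0.52t^2}+0.012\,b^2 .
\end{equation}
Omitting the subtracted probability also gives $\tilde p_+-\cR(x_+)\le1$.

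In the class $-$ we have $\tilde p_-\le2\E\chi(X-x)\le1$. Integrating $\cR'$ gives
\begin{equation}\label{minus}
-\cR(-x)\le\varphi_tT-\frac{\varphi_t}T(T-x)_+^2 .
\end{equation}
If $t_*\ge1.1$ this already suffices. Indeed $\ell(\delta_-,1)\le\ell(0.0689,1)<0.254$, while $H-\varphi_tT$ tends to $h_0(t_*)\ge h_0(1.1)>0.265$.

Suppose that $t_*<1.1$. Condition on $\xi$ and bound the density of $c\xi'$ by its maximum. This gives
\[
\tilde p_-\le\frac{2\varphi(0)}c\,\E\big[(t-x+b\xi)_++(-x+b\xi)_+\big]\le0.812\big[(t-x)_++0.408\,b\big].
\]
For the second inequality, note that the expectation is convex and decreasing in $x$, so it suffices to check $x=0$ and $x=t$. There it follows from $t/b>2$ and $\E\xi_++\E(\xi-2)_+<0.408$.

Take $\theta=2b$, use \eqref{minus}, and maximize over $(T-x)_+$. We obtain
\[
\ell(\delta_-,\tilde p_-)-\cR(-x)\le\varphi_tT+b^2\Big[0.66\,\frac T{\varphi_t}+0.663+2\log\frac1{2b}\Big].
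\]
In view of \eqref{plus}, it remains to show that
\[
b^2\Big[0.66\,\frac T{\varphi_t}+0.675+2\log\frac1{2b}\Big]-\frac b\pi e^{-0.52t^2}\le H-\varphi_tT .
\]
The right side is positive, and the left side divided by $b$ increases in $b$. So we may take $b=0.1855$. By continuity it is enough to have strict inequality at $T=t=t_*$. This follows if
\[
h(t)=h_0(t)-0.0228\,\frac t{\varphi(t)}+0.059\,e^{-0.52t^2}-0.0915
\]
is positive on $[0.372,1.1]$. We have $h(0.372)>0.003$ and
\[
h'(t)\ge\varphi(t)(2\log2-1+t^2)-0.0228\,\frac{1+t^2}{\varphi(t)}-0.037 .
\]
The first two terms both increase in absolute value on this interval. On $[0.372,0.8]$ the right side is at least $0.195-0.130-0.037>0$. On $[0.8,1.1]$ it is at least $0.297-0.232-0.037>0$. Hence $h>0$, and condition (b) is proved.

\begin{thebibliography}{99}
\bibitem{cz} D. Challet and Y.-C. Zhang, Physica A \textbf{246} (1997) 407.
\bibitem{mcz} M. Marsili, D. Challet and R. Zecchina, Physica A \textbf{280} (2000) 522.
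\bibitem{dm} A. De Martino and M. Marsili, \emph{Replica symmetry breaking in the minority game}, J. Phys. A \textbf{34} (2001) 2525, arXiv:cond-mat/0007397.
\bibitem{bm} A. J. Bray and M. A. Moore, J. Phys. C \textbf{13} (1980) L469.
\bibitem{hd} J. A. F. Heimel and A. De Martino, \emph{Broken ergodicity and memory in the minority game}, arXiv:cond-mat/0108066.
\bibitem{adlo} L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira, \emph{Local optima of the Sherrington--Kirkpatrick Hamiltonian}, arXiv:1712.07775.
\bibitem{mw} B. McKenna and Q. Wu, \emph{A simple approach to the complexity of mean field Ising spin glasses}, arXiv:2611.08374.
\bibitem{cdl} R. Cherrier, D. S. Dean and A. Lef\`evre, \emph{The number of metastable states in the generalized random orthogonal model}, arXiv:cond-mat/0212246.
\bibitem{rob} S. A. Roberts, J. Phys. C \textbf{14} (1981) 3015.
\bibitem{dgz} Y. Dandi, D. Gamarnik and L. Zdeborov\'a, \emph{Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality}, arXiv:2305.03591.
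\bibitem{mss} D. Minzer, A. Sah and M. Sawhney, \emph{On perfectly friendly bisections of random graphs}, Ann. Probab. \textbf{52} (2024).
\bibitem{ap} D. Achlioptas and Y. Peres, J. Amer. Math. Soc. \textbf{17} (2004) 947.
\bibitem{fr} A. M. Frieze, Discrete Math. \textbf{81} (1990) 171.
\bibitem{se} M. Sellke, \emph{Exponentially slow mixing of the low temperature SK model}, preprint (2025).
\end{thebibliography}

\end{document}
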